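# Reliable computation by large-alphabet circuits: a square-root law for the noise threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider computation over an alphabet of size $q$ by gates of fan-in at most $k\ge2$, each subject to independent $q$-ary symmetric noise with error probability $\varepsilon\le (q-1)/q$. Let $\beta_c=\frac{q-1}{q}\,\frac{k-1}{k}\,\big(1-c/\sqrt{kq}\big)$. First, we prove a negative result for circuits of arbitrary size, depth and fan-out: if $\varepsilon\ge\beta_{1/12}$ and the correct output is always more likely than every other character by a margin $\gamma$, then the function computed depends on at most $20/\gamma^2$ inputs. Secondly, we show that for $q\ge3$ and $0<\varepsilon\le\beta_3$, formulas that use error signaling compute every function with a positive margin depending only on $q$, $k$ and $\varepsilon$. For fixed $k$, the thresholds of circuits and of formulas are therefore both $1-1/k-\Theta(q^{-1/2})$, whereas the strong data-processing bound forces only a gap of order $1/q$. As far as the threshold is concerned, unbounded fan-out is worth at most eleven additional bits per wire.

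## I. Introduction

Von Neumann showed that Boolean circuits can compute reliably when every gate fails independently with a small enough probability [1]. For gates of bounded fan-in $k$, the tolerable error probability is bounded away from $1/2$, as Pippenger proved for formulas [2] and Feder for circuits [3]. For Boolean formulas the exact threshold was later found for $k=3$ [4], for all odd $k$ [5], and for $k=2$ [6, 7]. These exact results use the independence of the signals entering a gate, which fails once a wire can be read twice. For circuits, the standard negative result is the weaker information-theoretic bound of Evans and Schulman [8]. Unger conjectured that for two-input Boolean gates, fan-out does not raise the threshold [7].

Tan, Ho and Chuang [9] studied formulas over alphabets of size $q>2$ under $q$-ary symmetric noise of strength $\varepsilon$. Their constructions tolerate $\varepsilon<(q-1)/(q(q+1))$ for $k=3$ and $q$ prime, and any $\varepsilon<(q-1)/q$ when $k$ is large enough. They also introduced *error signaling*, in which a spare character flags a detected error, and used it to reach $\varepsilon<1/6$ for $q=3$ and $k=2$. All of their threshold results are positive, and they ask how to design error signaling gates with optimal thresholds. Here we ask how much noise *any* scheme over a large alphabet can tolerate, including schemes that use fan-out to cross-check or key their signals.

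A noisy gate can be viewed as working with probability $\theta=1-q\varepsilon/(q-1)$ and otherwise emitting a uniformly random character. Working gates must percolate from the output back to the inputs, which requires $k\theta\ge1$. For large $q$ a random character is easily recognized as invalid, so one expects this condition to become nearly sufficient, as it does for reconstruction on trees [13]. The question is how fast this happens. We measure the distance from percolation on the scale

$$
\beta_c(q,k)=\frac{q-1}{q}\cdot\frac{k-1}{k}\left(1-\frac{c}{\sqrt{kq}}\right), \tag{1}
$$

on which $c=0$ corresponds to $k\theta=1$.

The strongest earlier bound that we know for large-alphabet circuits comes from the Evans–Schulman method, in the general form given by Polyanskiy and Wu [10]. It rules out reliable computation when $k\eta_{\mathrm{KL}}<1$, where

$$
\eta_{\mathrm{KL}}=\frac{q\theta^2}{(q-2)\theta+2}
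$$

is the strong data-processing constant of the noise, computed by Gu and Polyanskiy [11]. At $\varepsilon=\beta_c$ this condition requires $c<2\sqrt{k/q}$, which tends to zero as the alphabet grows. Lee, Lu, Makur and Singh [12] recently bounded the error of noisy $q$-ary circuits using Doeblin coefficients. For symmetric noise the corresponding contraction factor is $\theta\ge\eta_{\mathrm{KL}}$.

**Table I.** Bounds on the tolerable symmetric noise, for $\varepsilon\le(q-1)/q$.

| Alphabet, fan-in | Model | Result | Reference |
|---|---|---|---|
| $q=2$; $k=2$ or $k$ odd | formulas | exact threshold | [4–7] |
| $q=3$, $k=2$ | formulas | possible for $\varepsilon<1/6$ | [9] |
| $q$ prime, $k=3$ | formulas | possible for $\varepsilon<\frac{q-1}{q(q+1)}$ | [9] |
| $q\to\infty$, $k$ fixed | circuits | impossible above $1-\frac1k-\Theta(\frac1q)$ | [8, 10, 11] |
| $q\ge2$, $k\ge2$ | circuits | impossible for $\varepsilon\ge\beta_{1/12}$ | Theorem 1 |
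| $q\ge3$, $k\ge2$ | formulas | possible for $\varepsilon\le\beta_3$ | Theorem 2 |

We show that the threshold lies at a value of $c$ between two absolute constants.

- For $\varepsilon\ge\beta_{1/12}$, the squared influences of the inputs of any circuit sum to at most $20$ (Theorem 1). This is our main result. It improves on the data-processing bound whenever $q>576k$, and for fixed $k$ it changes the order of the gap from $1/q$ to $1/\sqrt q$.
- For $q\ge3$ and $0<\varepsilon\le\beta_3$, an extension of the error signaling construction of [9] computes every function reliably (Theorem 2). Thus Theorem 1 is optimal up to the value of $c$, uniformly in $q\ge3$ and $k$.
- Any noise level tolerated by circuits over $q$ characters is tolerated by formulas of the same fan-in over $1296q$ characters (Corollary 14). This is an approximate version of Unger's conjecture, in which the loss is measured in alphabet size.

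Like the proofs in [8, 10], ours removes the gates one at a time, starting from the output. Those proofs use the randomness of each gate at the moment it is removed. We instead save it as a credit, and spend the credit later on the rare occasions when a large cluster of working gates appears. The clusters are pruned by *Russian roulette*, a classical device of Monte Carlo estimation [14]. A tensor product of quadratic forms lets us do this for many overlapping clusters at once.

Section II gives the definitions. The negative result is proved in Section III and the positive result in Section IV. Section V discusses what remains open.

## II. Definitions and Framework

Throughout, $q,k\ge2$, $[q]=\{0,\dots,q-1\}$ and $0\le\varepsilon\le(q-1)/q$. We write

$$
\theta=1-\frac{q\varepsilon}{q-1},\qquad \eta=\frac{1-\theta}{q}=\frac{\varepsilon}{q-1},\qquad \delta=k\theta-1,\qquad s=\sqrt{kq}.
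$$

In this notation,

$$
\varepsilon=\beta_c\quad\Longleftrightarrow\quad \delta=\frac{c(k-1)}{s}\quad\Longleftrightarrow\quad \eta=\frac{k-1}{s^2}\Big(1-\frac cs\Big). \tag{2}
$$

**Definition 1** (Noisy circuits and formulas). A *circuit* is a finite ordered list of nodes, consisting of $n$ inputs followed by gates, with one node designated as the output. Each gate $v$ has a set $\mathrm{pa}(v)$ of at most $k$ earlier nodes and a function $g_v:[q]^{\mathrm{pa}(v)}\to[q]$.

On input $x\in[q]^n$, the $i$th input node carries $Y_i=x_i$. In an *$\varepsilon$-noisy* circuit, each gate independently carries $Y_v=g_v(Y_{\mathrm{pa}(v)})$ with probability $\theta$, and a uniformly random character otherwise. We write $Y(x)$ for the output. A *formula* is a circuit in which each gate is read by at most one other gate.

Each wrong character thus has probability $\varepsilon/(q-1)$, as in [9]. Inputs are noiseless and may be read any number of times. Noiseless constants can be absorbed into the functions $g_v$.

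**Definition 2** (Reliable computation). A noisy circuit computes $h:[q]^n\to[q]$ *with margin $\gamma$* if
$$\Pr[Y(x)=h(x)]\ge\Pr[Y(x)=j]+\gamma\qquad\text{for all $x$ and all $j\ne h(x)$.}$$
Circuits (respectively, formulas) *compute reliably* at noise $\varepsilon$ if there is a $\gamma>0$ such that every function, of any number of inputs, is computed by one of them with margin $\gamma$. The suprema of such $\varepsilon$ are denoted $\beta_{\mathrm{circ}}(q,k)$ and $\beta_{\mathrm{form}}(q,k)$.

This is the sense in which the constructions of [9] succeed: the correct character is the most likely one. Remark 9 restates our negative result in terms of the probability of error.

**Definition 3** (Influence). The *influence* $\mathrm{Inf}_i$ of the $i$th input of a noisy circuit is the largest total variation distance between the laws of $Y(x)$ and $Y(x')$, over all $x,x'$ that differ only in coordinate $i$.

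## III. Limits on large-alphabet circuits

In this Section we prove our main result.

**Theorem 1.** *Let $q,k\ge2$ and $\beta_{1/12}(q,k)\le\varepsilon\le(q-1)/q$. Every $\varepsilon$-noisy circuit satisfies*
$$\sum_{i=1}^n\mathrm{Inf}_i^2\le20 .$$
*In particular, a function computed with margin $\gamma$ depends on at most $20/\gamma^2$ inputs. The same holds if the gates are arbitrary independent channels of fan-in at most $k$ whose transition probabilities are all at least $\beta_{1/12}/(q-1)$.*

The theorem follows from the existence of an unbiased estimator of the output that reads few inputs and does not increase the second moment.

**Lemma 4** (Sparse estimator). *Let $\varepsilon=\beta_{1/12}$. For every $\varepsilon$-noisy circuit and every $f:[q]\to\mathbb R$, there are a random set $R$ of inputs and a random function $F:[q]^R\to\mathbb R$ such that, for all $x$,*
$$
\mathbb E\,F(x_R)=\mathbb E f(Y(x)),\qquad \mathbb E\,F(x_R)^2\le\mathbb E f(Y(x))^2,\qquad \mathbb E|R|\le20 .
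$$
*The law of $(R,F)$ does not depend on $x$, and the law of $R$ does not depend on $f$.*

Section III A describes the intermediate states of the estimator, and Section III B gives three ways of updating them. Section III C chooses the updates so that $R$ is small, and Section III D deduces the theorem.

### A. States and probes

Let $e_z$, for $z\in[q]$, be the standard basis of $\mathbb R^q$. Let $u=(1/q,\dots,1/q)^{\mathsf T}$, and let $\Pi=I-q\,uu^{\mathsf T}$ be the orthogonal projection onto the vectors with coordinate sum zero. Since $q\eta=1-\theta$,

$$
\eta I=(1-\theta)\,uu^{\mathsf T}+\eta\,\Pi. \tag{3}
$$

**Definition 5** (States). Let $W$ be an initial segment of the nodes that contains all inputs. A *state* $\sigma$ on $W$ consists of:

1. a set $V\subseteq W$;
2. a finite family of *probes*, where each probe $B$ has a *support* $A_B\subseteq W$, a function $z_B:[q]^{A_B}\to[q]$, and a *credit* $\lambda_B\ge0$;
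3. a function $F:[q]^V\to\bigotimes_B\mathbb R^q$, with one tensor factor for each probe.

The sets $V$ and $A_B$ may overlap arbitrarily. For $y\in[q]^W$, the *value* and the *energy* of the state are

$$
M_\sigma(y)=\Big\langle F(y_V),\ \bigotimes_B e_{z_B(y)}\Big\rangle,
$$
$$
\Psi_\sigma(y)=\Big\langle F(y_V),\ \Big[\bigotimes_B\big(e_{z_B(y)}e_{z_B(y)}^{\mathsf T}+\lambda_B\Pi\big)\Big]F(y_V)\Big\rangle .
$$

When there are no probes, $F$ is real-valued, $M_\sigma=F$ and $\Psi_\sigma=F^2$.

A *move* replaces $\sigma$ by a random state $\sigma'$, using coins that are independent of the input and of the noise in the circuit. A move that leaves $W$ unchanged is *valid* if, pointwise in $y$,
$$\mathbb E M_{\sigma'}=M_\sigma,\qquad \mathbb E\Psi_{\sigma'}\le\Psi_\sigma .$$
A tensor product of positive semidefinite matrices is monotone in each factor. Hence lowering a credit is a valid move.

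Now let the last node of $W$ be a gate $v$. For a function $G$ on $[q]^W$ and $y\in[q]^{W\setminus\{v\}}$, put
$$(T_vG)(y)=\theta\,G(y,g_v(y))+\eta\sum_{j\in[q]}G(y,j).$$
A move that produces a state on $W\setminus\{v\}$ is *valid* if, pointwise,
$$\mathbb EM_{\sigma'}=T_vM_\sigma,\qquad\mathbb E\Psi_{\sigma'}\le T_v\Psi_\sigma .$$

On every input, $\mathbb E\,G(Y_W)=\mathbb E\,(T_vG)(Y_{W\setminus\{v\}})$. Valid moves of either kind therefore preserve $\mathbb E M_\sigma(Y_W)$ and do not increase $\mathbb E\Psi_\sigma(Y_W)$.

### B. Three valid moves

The first two moves remove the last gate $v$ of $W$. Each declares $v$ to *work* with probability $\theta$, and to *fail* otherwise.

**Lemma 6** (Substitution). *The following move is valid. If $v$ works, substitute $y_v=g_v(y)$ in $F$ and in every $z_B$, and replace $v$ by $\mathrm{pa}(v)$ in each of the sets $V,A_B$ that contains it. If $v$ fails, substitute one uniformly random character for $y_v$ everywhere, and delete $v$ from these sets.*

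*Suppose in addition that $v\notin V$ and that $v$ lies in exactly one support $A_B$. Then the move remains valid if the credit of $B$ is changed to $\lambda^+\ge0$ when $v$ works and to $\lambda^-\ge0$ when it fails, provided that $\theta\lambda^++(1-\theta)\lambda^-\le\lambda_B$.*

*Proof.* With unchanged credits, both conditions hold with equality by the definition of $T_v$.

For the second statement, write $\Psi_\sigma=\Psi^0+\lambda_B\Psi^1$, where $\Psi^0$ has $e_{z_B}e_{z_B}^{\mathsf T}$ in the factor of $B$ and $\Psi^1$ has $\Pi$ there. The function $\Psi^1$ is nonnegative. It does not involve $z_B$, so by the hypothesis on $v$ it does not depend on $y_v$. Hence
$$\mathbb E\Psi_{\sigma'}=T_v\Psi^0+\big(\theta\lambda^++(1-\theta)\lambda^-\big)\Psi^1\le T_v\Psi_\sigma .$$
The value does not depend on the credits. ∎

The next move averages over the random character instead of sampling it. The variance saved becomes credit.

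**Lemma 7** (Opening). *Suppose that $v\in V$ and that $v$ lies in no support. Let $0<\rho\le\theta$ and $0\le\lambda\le\eta/\rho$. The following move is valid.*

- *With probability $1-\theta$, $v$ fails: average $F$ over $y_v$ and delete $v$ from $V$.*
- *With probability $\theta-\rho$, $v$ works and is substituted as in Lemma 6.*
- *With probability $\rho$, $v$ works and a probe is created: delete $v$ from $V$, regard the argument $y_v$ of $F$ as a new tensor index, and give the new probe the support $\mathrm{pa}(v)$, the function $g_v$ and the credit $\lambda$.*

*Proof.* Fix $y\in[q]^{W\setminus\{v\}}$. Let $z=g_v(y)$ and $\Phi=\sum_j e_j\otimes F(y_{V\setminus\{v\}},j)$. Let $Q$ be the tensor product of the matrices of the existing probes, which does not depend on $y_v$. Then
$$
T_v\Psi_\sigma=\big\langle\Phi,\big[(\theta e_ze_z^{\mathsf T}+\eta I)\otimes Q\big]\Phi\big\rangle,
$$
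$$
\mathbb E\Psi_{\sigma'}=\big\langle\Phi,\big[(\theta e_ze_z^{\mathsf T}+(1-\theta)uu^{\mathsf T}+\rho\lambda\Pi)\otimes Q\big]\Phi\big\rangle .
$$
The energy inequality follows from (3) and $\rho\lambda\le\eta$. Both $T_vM_\sigma$ and $\mathbb EM_{\sigma'}$ equal the inner product of $\Phi$ with $(\theta e_z+(1-\theta)u)\otimes\bigotimes_Be_{z_B(y)}$. ∎

The last move spends the credit of a probe on a chance of forgetting its support. It leaves $W$ unchanged.

**Lemma 8** (Closing). *Let $B$ be any probe and let $\kappa=1/(1+\lambda_B)$. The following move, which removes $B$, is valid.*

- *With probability $1-\kappa$, discard $B$: contract its tensor index with $u$.*
- *With probability $\kappa$, keep $B$: add $A_B$ to $V$ and contract the index with $u+(e_{z_B(y)}-u)/\kappa$.*

*Proof.* Fix $y$ and let $z=z_B(y)$. The index is contracted with the random vector $w=u+\kappa^{-1}\mathbf 1\{\text{kept}\}\,\Pi e_z$, since $\Pi e_z=e_z-u$. We have $\mathbb Ew=e_z$ and, in the positive semidefinite order,
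$$\mathbb E\,ww^{\mathsf T}=e_ze_z^{\mathsf T}+(\kappa^{-1}-1)\,\Pi e_ze_z^{\mathsf T}\Pi\ \le\ e_ze_z^{\mathsf T}+\lambda_B\Pi .$$
Tensoring with the factors of the other probes gives both conditions. ∎

### C. Pruning large clusters

The strategy rests on the following rough calculation. The set of nodes on which the state depends grows by about $\delta$ per gate. A cluster of working gates behaves almost critically until its size is about $k/\delta$. Each gate supplies enough credit to discard an event of probability about $\eta$. Spending all of it on clusters of size $k/\delta$ removes about $k\eta/\delta$ nodes per gate, which outweighs the growth when $\delta\lesssim\sqrt{k\eta}$. The proof must also handle clusters that collide. A collision obstructs pruning, but it reduces the number of distinct nodes, and this will pay for it.

*Proof of Lemma 4.* By (2),

$$
\delta=\frac{k-1}{12s},\qquad \eta=\frac{k-1}{s^2}\Big(1-\frac1{12s}\Big). \tag{4}
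$$

Start with $W$ equal to all nodes, $V$ consisting of the output node, no probes, and $F=f$. We remove all gates by valid moves, close all probes, and let $R$ be the final set $V$. The two moment conditions then hold by Section III A. None of our choices will depend on $f$, so it remains to bound $\mathbb E|R|$.

Call the nodes of $U=V\cup\bigcup_BA_B$ *live*. A gate that is not live is removed without changing anything else. The removal of a live gate is called a *step*.

**Case 1: $q\le100k$.** At every step, use Lemma 7 with $\rho=\theta$ and $\lambda=\eta/\theta$, and close any new probe at once. The expected change of $|U|$ is at most $-1+k\theta^2/(\theta+\eta)$, which is nonpositive when $\theta\delta\le\eta$. By (4),
$$\frac{\theta\delta}{\eta}=\frac{\theta s}{12-1/s}\le\frac{\sqrt{q/k}+1/12}{12-1/2}<1 .$$
Hence $\mathbb E|R|\le1$. This case is essentially the argument of [8, 10].

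**Case 2: $q>100k$.**

*Parameters.* Set
$$
H=\frac s2>5k,\qquad \varphi(t)=t(2H-t),\qquad \lambda(t)=\frac{\varphi(t)}{3\,\varphi(H-k)},\qquad \rho=\frac{8\delta}{k}.
$$
The function $\varphi$ is concave and increasing on $[0,H]$. We have $\rho\le\theta$ because $8\delta<1<k\theta$. Since $\varphi(k)\le2Hk$ and $\varphi(H-k)=H^2-k^2\ge\frac{24}{25}H^2$,

$$
\rho\,\lambda(k)\le\frac{50\,\delta}{9H}=\frac{25}{27}\cdot\frac{k-1}{s^2}\le\eta. \tag{5}
$$

At a step, let $\xi=k-1$ if the gate works and $\xi=-1$ if it fails. Then $\mathbb E\xi=\delta$ and $\mathbb E\xi^2=k\theta(k-2)+1\ge k-1=24H\delta$. For $t\ge0$ it follows that

$$
\mathbb E\varphi(t+\xi)-\varphi(t)=2(H-t)\delta-\mathbb E\xi^2\le-22H\delta. \tag{6}
$$

*The strategy.* Each probe has a designated *private set* $P_B\subseteq A_B$. Write $n_B=|A_B|$ and $m_B=|P_B|$. Between steps we maintain three conditions:

- $P_B$ is disjoint from $V$ and from all other supports;
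- $n_B\le H-k$;
- $\lambda_B=\lambda(m_B)$.

Consider a step at $v$, and let $U$ be the live set before it. If $v$ works, put $Z=\mathrm{pa}(v)\setminus U$ and $\ell=k-|Z|$. If it fails, put $Z=\emptyset$ and $\ell=0$. Thus $\ell$ counts collisions with live nodes and unused input slots. The step consists of three operations.

1. If $v$ lies in no support, apply Lemma 7 with $\rho$ and credit $\lambda(k)$. Otherwise apply Lemma 6, and if $v\in P_B$, change the credit of $B$ to $\lambda(m_B+\xi)$.
2. If $v$ works, delete the nodes of $\mathrm{pa}(v)\cap U$ from all private sets. If $v\in P_B$, replace $v$ by $Z$ in $P_B$. A newly created probe receives $P_B=Z$. Then lower each credit to $\lambda(m_B)$, using the updated $m_B$.
3. Close every probe with $n_B>H-k$.

When no gates remain, lower the credits of the remaining probes to zero and close them. These probes are always kept.

Operation 1 is valid by (5) and (6). In operation 2, the updated $m_B$ is at most $k$ for a new probe, at most the old $m_B+\xi\le H$ if $v\in P_B$, and at most the old $m_B$ otherwise. So the credits are indeed only lowered. The private sets stay private, because the nodes of $Z$ enter only sets that replace $v$, and all other nodes that enter a new set have been deleted from the private sets. Closing a probe does not affect the privacy of the others. Finally, a probe closed in operation 3 has $H-k<n_B\le H$.

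*Counting.* Define the following totals over the whole process:

- $N_0$ is the number of steps at which Lemma 7 is used;
- $N_1$ is the number of pairs consisting of a step and a probe whose support contains the gate removed at that step;
- $L$ is the sum of $\ell$ over all steps;
- $D$ is the sum of $m_B$ over all discarded probes.

The number of steps is at most $N_0+N_1$. In sums over $B$, we freeze $n_B$ and $m_B$ when the probe is closed. The process has bounded length, so we may add up conditional expected increments. This gives four estimates.

First, operation 1 changes $|U|$ by exactly $\xi-\ell$. Keeping a probe does not change $U$, and discarding it removes at least its private set. Hence

$$
\mathbb E\big(|R|+L+D\big)\le1+\delta\,\mathbb EN_0+\delta\,\mathbb EN_1. \tag{7}
$$

Second, consider $\sum_B\varphi(n_B)$, which starts at zero and stays nonnegative. A step counted by $N_0$ increases it in expectation by at most $\rho\varphi(k)\le16H\delta$. For a pair counted by $N_1$, the new size of the support is at most $n_B+\xi\le H$, so by (6) the pair contributes at most $-22H\delta$ in expectation. Hence

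$$
\mathbb EN_1\le\tfrac8{11}\,\mathbb EN_0. \tag{8}
$$

Third, the same reasoning applied to $\sum_Bn_B$, with $\rho k=8\delta$, gives

$$
\mathbb E\sum_Bn_B\le8\delta\,\mathbb EN_0+\delta\,\mathbb EN_1. \tag{9}
$$

Fourth, consider $\sum_Bm_B$. The private sets are disjoint, so deleting $\mathrm{pa}(v)\cap U$ from them costs at most $\ell$ in total. The sum therefore changes by at least $k-2\ell$ when a probe is created, by at least $\xi-2\ell$ when $v$ is private, and by at least $-\ell$ at any other step. As $\mathbb E\xi\ge0$,

$$
\mathbb E\sum_Bm_B\ge8\delta\,\mathbb EN_0-2\,\mathbb EL. \tag{10}
$$

*The gain from closing.* A probe closed in operation 3 is discarded with probability $\pi(m_B)$, where $\pi(t)=\lambda(t)/(1+\lambda(t))$. The function $\pi$ is concave and increasing on $[0,H]$, with $\pi(0)=0$ and $\pi(H-k)=1/4$. So the expected contribution of this probe to $D$ is
$$m_B\,\pi(m_B)\ge\frac{m_B^2}{n_B}\,\pi(n_B)\ge\frac{m_B^2}{4n_B}\ge\frac{2m_B-n_B}{4}.$$
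The probes closed at the very end satisfy $2m_B-n_B\le m_B$, and their private sets are disjoint subsets of $R$. With (9) and (10), this gives
$$
4\,\mathbb ED\ \ge\ \mathbb E\sum_B(2m_B-n_B)-\mathbb E|R|\ \ge\ 8\delta\,\mathbb EN_0-\delta\,\mathbb EN_1-4\,\mathbb EL-\mathbb E|R| .
$$
Therefore $\mathbb E(|R|+L+D)\ge2\delta\,\mathbb EN_0-\frac14\delta\,\mathbb EN_1$. Comparing this with (7) and using (8), we obtain
$$1\ \ge\ \delta\,\mathbb EN_0-\tfrac54\,\delta\,\mathbb EN_1\ \ge\ \tfrac1{11}\,\delta\,\mathbb EN_0 .$$
Thus $\delta\,\mathbb EN_0\le11$ and $\delta\,\mathbb EN_1\le8$, and (7) gives $\mathbb E|R|\le20$. ∎

### D. Proving Theorem 1

The passage from a sparse estimator to small influences is a Cauchy–Schwarz argument, in the spirit of the revealment inequality of Schramm and Steif [15].

*Proof of Theorem 1.* Let $\theta_*$ and $\eta_*$ be the parameters at noise $\beta_{1/12}$. Under either hypothesis of the theorem, every transition probability of every gate is at least $\eta_*$. The transition matrix of a gate thus has entries $\theta_*K(j\mid y)+\eta_*$ for some stochastic matrix $K$, and $K$ is a mixture of deterministic functions. The circuit is therefore a mixture of $\beta_{1/12}$-noisy circuits, with weights independent of $x$. The conclusions of Lemma 4 are preserved under such mixtures.

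Let $x$ and $x'$ differ only in coordinate $i$ and attain $\mathrm{Inf}_i$. Choose $f:[q]\to\{\pm\frac12\}$ with $\mathbb Ef(Y(x))-\mathbb Ef(Y(x'))=\mathrm{Inf}_i$. Since $x_R=x'_R$ unless $i\in R$,
$$
\mathrm{Inf}_i=\mathbb E\big[(F(x_R)-F(x'_R))\,\mathbf 1\{i\in R\}\big]\le\Big(\tfrac12+\tfrac12\Big)\sqrt{\Pr[i\in R]} .
$$
The law of $R$ does not depend on $f$, so $\sum_i\mathrm{Inf}_i^2\le\mathbb E|R|\le20$.

Finally, suppose that $h$ is computed with margin $\gamma$, and that $h(x)\ne h(x')$ for some $x,x'$ differing only in coordinate $i$. The function $\mathbf 1_{h(x)}-\mathbf 1_{h(x')}$ takes values in $[-1,1]$. Its mean is at least $\gamma$ at $Y(x)$ and at most $-\gamma$ at $Y(x')$. Hence $\mathrm{Inf}_i\ge\gamma$. ∎

**Remark 9** (Probability of error). Under the hypotheses of Theorem 1, some input $i$ has $\mathrm{Inf}_i\le\sqrt{20/n}$. Varying $x_i$ alone makes $x_1+\dots+x_n \bmod q$ take all $q$ values. So on some input, a circuit for this sum is correct with probability at most $1/q+\sqrt{20/n}$, which is asymptotically no better than guessing.

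## IV. Universal computation using error signaling

In this Section we show that formulas already match Theorem 1 up to the constant $c$.

**Theorem 2.** *Let $q\ge3$, $k\ge2$ and $0<\varepsilon\le\beta_3(q,k)$. There is a $\gamma=\gamma(q,k,\varepsilon)>0$ such that every function $h:[q]^n\to[q]$ is computed with margin $\gamma$ by an $\varepsilon$-noisy formula.*

We follow the plan of [9, Section IV], which in turn follows von Neumann. Section IV A constructs two stable logical states, Section IV B computes with them, and Section IV C lifts the result to the full alphabet. We assume the hypotheses of the theorem throughout. By (2), they imply

$$
0<\theta<1,\qquad \delta>0,\qquad (k-1)\eta\le\delta^2/9. \tag{11}
$$

### A. Denoising

Label two characters $+$ and $-$, and give them the values $1$ and $-1$. The other $q-2$ characters are *blanks*. They signal an error and have value $0$.

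**Definition 10** (Denoising gate). Let $S$ be the sum of the values of the $k$ inputs. If $S\ne0$, the gate $\mathrm{DEN}_k$ outputs the sign of $S$. If $S=0$, it outputs a fixed blank when at most two inputs are non-blank, and otherwise copies the first non-blank input.

For $q=3$ and $k=2$ this is the denoising gate of [9].

We describe the law of a signal by $P=(a,b)=(\Pr[+],\Pr[-])$, and we write $\mathbf d=(1,-1)$. Let $\mathcal D(P_1,\dots,P_k)$ be the output law of the noisy gate on independent inputs, and let $\mathcal D(P)=\mathcal D(P,\dots,P)$.

These maps are polynomial and commute with the reflection $(a,b)\mapsto(b,a)$. Raising the value of an input strictly raises $S$, and so never lowers the value of the output. The maps therefore preserve the stochastic order, in which $(a,b)\preceq(a',b')$ means $a\le a'$ and $b\ge b'$.

**Lemma 11** (An unstable neutral fixed point). *For some $r\in(0,1)$, the law $P^0=(r/2,r/2)$ is a fixed point of $\mathcal D$ and a limit of output laws of formulas without inputs. Moreover, there is a $\Lambda>1$ such that*
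$$\mathcal D(P^0+t\mathbf d)=P^0+\Lambda t\,\mathbf d+O(t^2).$$

*Proof.* Put $\nu_0=0$, $\nu_2=\frac12$, and $\nu_m=1$ for all other $m$. Let $J\sim\mathrm{Bin}(k,r)$ and $J'\sim\mathrm{Bin}(k-1,r)$. On laws of the form $(r/2,r/2)$, the map $\mathcal D$ acts by
$$r\mapsto\psi(r)=\theta\,\mathbb E\nu_J+2\eta\in(0,1).$$
Its derivative is
$$\psi'(r)=k\theta\big(\Pr[J'=0]-\tfrac12\Pr[J'=1]+\tfrac12\Pr[J'=2]\big).$$
For $k\ge3$, the bracket is $(1-r)^{k-3}$ times
$$(1-r)^2-\tfrac{k-1}2\,r(1-r)+\tfrac{(k-1)(k-2)}4\,r^2 .$$
This quadratic form in $1-r$ and $r$ has negative discriminant, so $\psi$ is increasing on $[0,1]$. For $k=2$, $\psi$ is increasing on $[0,2/3]$, and it maps this interval into itself because $q\ge3$. In both cases the iterates of $0$ increase to a fixed point $r\in(0,1)$. They are realized by trees of denoising gates fed with a constant blank.

By symmetry, the derivative of $\mathcal D$ at $P^0$ in the direction $\mathbf d$ is $\Lambda\mathbf d$ for some $\Lambda$. Under $P^0+t\mathbf d$, the non-blank inputs are independent signs of mean $2t/r$. If there are $m$ of them, the mean of the noiseless output is $(2t/r)\mu_m+O(t^2)$, where $\mu_m$ is the mean absolute value of a sum of $m$ fair signs. Hence $\Lambda=\theta\,\mathbb E\mu_J/r$. We have $\mu_0=0$ and the standard formula

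$$
\mu_{2j-1}=\mu_{2j}=2j\binom{2j}{j}4^{-j}\ge\sqrt j. \tag{12}
$$

Suppose that $\Lambda\le1$. Together with $r=\psi(r)$ and $\mathbb EJ=kr$, this gives
$$\theta\,\mathbb E(\mu_J-\nu_J)\le2\eta,\qquad \theta\,\mathbb E(J-\mu_J)\ge\delta r .$$
For every $m\ge0$ we have $\mu_m\ge\nu_m$ and
$$(m-\mu_m)^2\le\tfrac{25}{24}\,m(m-1)(\mu_m-\nu_m).$$
For $m\le6$ this is checked from $\mu_1=\mu_2=1$, $\mu_3=\mu_4=\frac32$ and $\mu_5=\mu_6=\frac{15}8$. For $m\ge7$ it follows from $2\le\mu_m\le m$. Since $\mathbb EJ(J-1)=k(k-1)r^2$, the Cauchy–Schwarz inequality now yields
$$\delta^2\le\tfrac{25}{12}(1+\delta)(k-1)\eta .$$
By (11), this forces $\delta>3$.

On the other hand, (12) and Jensen's inequality give
$$\mathbb E\mu_J\ge\mathbb E\sqrt{J/2}=kr\,\mathbb E\frac1{\sqrt{2+2J'}}\ge\frac{kr}{\sqrt{2+2(k-1)r}} .$$
Combining this with $\Lambda\le1$, $r\le\theta+2\eta$ and (11), we find
$$(1+\delta)^2\le2+2(k-1)r\le2+2(1+\delta)+\tfrac49\delta^2 .$$
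This says $\delta^2\le27/5$, a contradiction. ∎

**Lemma 12** (Logical states). *There are a $t_0>0$ and a fixed point $P^{+}=(a^*,b^*)$ of $\mathcal D$, with $a^*>b^*$, that attracts every point of the open box*
$$\Omega^+=\{(a,b):\ r/2<a<r/2+t_0,\ \ r/2-t_0<b<r/2\}.$$
*The reflected point $P^-$ attracts the reflected box $\Omega^-$.*

*Proof.* Fix $\Lambda'\in(1,\Lambda)$. By Lemma 11, we can choose $t_0$ so small that $\Omega^+$ consists of probability laws and
$$\mathcal D(P^0+t\mathbf d)\succeq P^0+\Lambda't\,\mathbf d\qquad\text{for }0<t\le t_0 .$$
By monotonicity, the iterates of $P^0+t_0\mathbf d$ increase to a fixed point $P^+$.

Any $P\in\Omega^+$ satisfies $P^0+t\mathbf d\preceq P\preceq P^+$ for some $t>0$. After finitely many iterations it therefore lies between $P^0+t_0\mathbf d$ and $P^+$, and its later iterates converge to $P^+$. ∎

### B. Computation

**Lemma 13** (Boolean-valued functions). *For every $h:[q]^n\to\{+,-\}$ and every $\zeta>0$, there is a formula whose output law is within $\zeta$ of $P^{h(x)}$ on every input $x$.*

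*Proof.* We describe the constructions as if signals with the exact laws $P^0$ and $P^\pm$ were available. Each construction is a finite formula and acts continuously on laws, so sufficiently good approximations can be used instead.

We first show how to attenuate a signal. The map $\mathcal A(P)=\mathcal D(P,P^0,\dots,P^0)$ is affine and fixes $P^0$. Let $p_j$ be the probability of the output $+$ when the first input has value $j$, and put $\alpha=p_1-p_0$ and $\alpha'=p_0-p_{-1}$. By symmetry, the linear part of $\mathcal A$ is
$$\begin{pmatrix}\alpha&-\alpha'\\-\alpha'&\alpha\end{pmatrix}.$$
The gate is monotone. The event that all other inputs are blank shows that $\alpha>0$, and the event that one is $+$ and the rest are blank shows that $\alpha'>0$. So the eigenvalue $w_1=\alpha+\alpha'\le\theta<1$ of $\mathbf d$ strictly exceeds the other eigenvalue, $\alpha-\alpha'$, in absolute value. As $j\to\infty$,

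$$
\mathcal A^j(a,b)=P^0+w_1^{\,j}\,\frac{a-b}2\,\mathbf d+o(w_1^{\,j}). \tag{13}
$$

The same argument for the second input position gives an eigenvalue $w_2>0$ of $\mathbf d$.

Suppose that $h$ depends on at most one input. A single gate computing $h$ has law $(\theta+\eta,\eta)$ or its reflection. By (13), enough attenuation moves this law into $\Omega^{h(x)}$. Repeated denoising then brings it arbitrarily close to $P^{h(x)}$.

Every $h$ is built from such functions by NAND operations, so it remains to implement NAND, with $+$ as true. Write $P\circ P'=\mathcal D(P,P',P^0,\dots,P^0)$ and consider the formula
$$(P_{11}\circ P_{12})\circ(P_{21}\circ P_{22}).$$
To first order around $P^0$, it multiplies a displacement of $P_{ii'}$ along $\mathbf d$ by $w_iw_{i'}$.

Let $\omega,\omega'\in\{\pm1\}$ be the logical inputs, and choose $i\in\{1,2\}$ with $w_i=\min(w_1,w_2)$. Set $P_{12}=\mathcal A^jP^{\omega}$, $P_{21}=\mathcal A^jP^{\omega'}$ and $P_{ii}=\mathcal A^jP^-$, and put $P^0$ in the remaining position. By (13), the output law is
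$$P^0+w_1^{\,j}\,\frac{a^*-b^*}{2}\,\big(w_1w_2(\omega+\omega')-w_i^2\big)\,\mathbf d+o(w_1^{\,j}).$$
For large $j$, this lies in $\Omega^+$ if $\omega=\omega'=1$ and in $\Omega^-$ otherwise. Exchange $+$ and $-$ in the output of the top gate, and denoise using Lemma 12. This implements NAND to any required accuracy. ∎

### C. Lifting, and proving Theorem 2

*Proof of Theorem 2.* We again work with limiting laws. Apply to two signals from Lemma 13 the gate that outputs the sign of the sum of their values, with a blank for a zero sum. Its output law has $a-b=\Delta$ on $(P^+,P^+)$, for a constant $\Delta>0$. It has $a-b=-\Delta$ on $(P^-,P^-)$ and $a=b$ on $(P^+,P^-)$. So for every $\tau:[q]^n\to\{-1,0,1\}$, we can produce a signal with $a-b=\Delta\,\tau(x)$.

Given $h:[q]^n\to[q]$, produce such signals $Z_1,\dots,Z_{q-1}$ for the following functions. Put $\tau_j(x)=1$ if $h(x)=j$, put $\tau_{q-1}(x)=-1$ if $h(x)=0$, and put $\tau_j(x)=0$ in all other cases.

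Let $X_0$ be the output of a long chain of identity gates, which is uniform in the limit. Obtain $X_j$ from $(X_{j-1},Z_j)$ by a noisy two-input gate. This gate turns the character $0$ into $j$ if $Z_j=+$, turns $j$ into $0$ if $Z_j=-$, and otherwise returns $X_{j-1}$.

Let $d_j\in\mathbb R^q$ be the law of $X_j$ minus the uniform law. If $d_{j-1}=0$, then
$$d_j=\frac{\theta\Delta\,\tau_j(x)}{q}\,(e_j-e_0).$$
If $\tau_j(x)=0$, the $j$th gate replaces the coordinates $0$ and $j$ of $d_{j-1}$ by convex combinations of the two, and the noise then multiplies the vector by $\theta$.

Exactly one $\tau_j(x)$ is nonzero. It follows that the coordinate $h(x)$ of $d_{q-1}$ is at least $\theta^{q-1}\Delta/q$, and that no other coordinate is positive. With sufficiently good approximations, $X_{q-1}$ computes $h$ with margin $\gamma=\theta^{q-1}\Delta/(2q)$. ∎

**Corollary 14** (Circuits versus formulas). *For all $q\ge3$ and $k\ge2$,*
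$$\beta_3(q,k)\le\beta_{\mathrm{form}}(q,k)\le\beta_{\mathrm{circ}}(q,k)\le\beta_{1/12}(q,k).$$
*Moreover, let $q\ge2$ and $0<\varepsilon\le(q-1)/q$. If circuits of fan-in $k$ over $q$ characters compute reliably at noise $\varepsilon$, then so do formulas of fan-in $k$ over $1296q<2^{11}q$ characters.*

*Proof.* The first statement combines Theorems 1 and 2. Its lower bound is trivial when $\beta_3\le0$, since noiseless two-input gates compute all functions. For the second statement, Theorem 1 gives $\varepsilon<\beta_{1/12}(q,k)$. As $3/\sqrt{1296}=1/12$, we have $\beta_{1/12}(q,k)\le\beta_3(1296q,k)$, and Theorem 2 applies. ∎

## V. Concluding Remarks

We have located the noise threshold of both circuits and formulas up to an absolute constant in its distance from the percolation bound. For two-input gates, the threshold over large alphabets is $1/2-\Theta(q^{-1/2})$. For three-input gates it is $2/3-\Theta(q^{-1/2})$, whereas the majority-based guarantee of [9] tends to zero. At fixed fan-in, coming within $\zeta$ of the limit $1-1/k$ takes $2\log_2(1/\zeta)+O(1)$ bits per wire. This is asymptotically twice what the data-processing bound requires, and it is achieved by error signaling with only two logical characters.

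The results have some limitations. Theorem 1 is a large-alphabet statement, and for $q\le100k$ it gives no improvement on the known threshold bound. In particular, it does not settle Unger's conjecture or decide whether ternary two-input circuits can exceed $1/6$. The construction of Theorem 2 assumes that all gates have the same known error probability, and we have made no attempt to optimize its size or its margin.

The constants $1/12$ and $3$ can both be improved. For example, our strategy collects no credit from gates that lie inside a support. It would be interesting to know whether circuits and formulas have the same limiting constant $c$ as $q\to\infty$ with $k$ fixed, which would make fan-out worth $o(1)$ bits per wire.
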